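\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TPT}[1]{\R^{#1}/\R\mathbf{1}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\tconv}{tconv}

\begin{document}

\begin{flushleft}
{\Large\textbf{A Short Proof of the Convergence of Tropical Descent}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
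\end{center}

\section*{Abstract}

Tropical descent is the steepest descent method for the tropical norm. Talbut and Monod proved that, on a tropical location problem, its iterates stay within $\epsilon$ of the tropical convex hull of the data after an explicit amount of travel. We give a three-paragraph proof of this theorem, which examines a single matrix: the differences between the final iterate and the data points. The proof also gives more. In $\TPT{N}$, the step sizes need only be at most $\epsilon$, rather than less than $\epsilon/N$, and this removes a factor of $N$ from the asymptotic error bound. Examples show that the resulting conditions on step size and travel are both sharp.

\paragraph{Keywords:} tropical descent; tropical convex hull; tropical location problems; tropical projective torus.

\section{Introduction}

Tropical geometry is built on an arithmetic in which maxima take the place of sums and sums take the place of products. It provides an ambient space for phylogenetic trees, the tropical projective torus, and statistics of data in this space are usually defined as minimizers of a loss function. \citet{Com} placed many of them, including Fermat--Weber points, Fr\'echet means and best-fit hyperplanes, in the class of \emph{tropical location problems}, and showed that a minimizer can be sought in the tropical convex hull of the data.

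To solve such problems, \citet{TM} introduced \emph{tropical descent}. Their main result (Theorem~29 of their paper) states that the iterates approach this convex hull, and bounds how long they take. Other gradient methods have been studied for Fermat--Weber points \citep{SBYM} and for tropical principal component analysis \citep{Yos}, but the original proof is the only proof of that theorem known to us. It follows the iterates forward in time using two families of potential functions: the functions $\Delta_j$ in the statement, and auxiliary functions $\delta_j$. Four claims show that the $\delta_j$ control the distance to the hull, that each can jump only a little from zero, that each is non-increasing while positive, and that each eventually becomes small. The claims are then combined along the trajectory.

In this paper we start from the final iterate instead. A coordinate which has moved is within one step of the hull, as we see by looking at the \emph{last} time it moved. A coordinate which has not moved is handled by discarding terms from the sum defining $\Delta_j$. The auxiliary potentials, their Lipschitz and monotonicity estimates, the stepwise decrease of $\Delta_j$ and the induction over time are all unnecessary. The factor of $N$ in the step size condition, which came from the auxiliary potentials, disappears with them.

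We keep from \citet{TM} the sign condition on the gradient, the functions $\Delta_j$, and the idea that $\Delta_j$ limits how far the other coordinates can move while the $j$th stands still. Like them, we compare an iterate with its canonical projection onto the hull \citep{CGQ,DS}. Our use of the last move resembles the way approximate complementary slackness is preserved by rising prices in the auction algorithm of \citet{Ber}; a kinship between tropical descent and auction methods was noted by \citet{SBYM}. Our proofs do not rely on any result from these works.

Section~\ref{sec:background} collects the definitions we need. Section~\ref{sec:descent} describes tropical descent, proves the convergence theorem and deduces a convergence rate. Section~\ref{sec:examples} tests the hypotheses on three examples, and Section~\ref{sec:conclusion} discusses the scope of the argument.

\section{Background and Preliminaries}\label{sec:background}

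This section fixes notation, which agrees with that of \citet{TM}. Inequalities between vectors are coordinatewise, $[c]^+=\max\{c,0\}$, and $\vec e_i$ is the $i$th standard basis vector.

\subsection{Tropical Geometry}

\begin{definition}[Tropical Projective Torus]
The \emph{tropical projective torus} $\TPT{N}$ consists of the vectors of $\R^N$ modulo multiples of $\mathbf 1=(1,\dots,1)$. It carries the \emph{tropical norm} and \emph{tropical metric}
\[
\|\vec x\|_{\mathrm{tr}}=\max_i x_i-\min_i x_i,
\qquad
\dtr(\vec x,\vec y)=\|\vec x-\vec y\|_{\mathrm{tr}}.
\]
\end{definition}

\begin{definition}[Tropical Convex Hull \citep{DS}]
The \emph{max-tropical convex hull} $\tconv_{\max}(\vec x_1,\dots,\vec x_K)$ is the set of points $\vec v\in\TPT{N}$ of the form
\[
v_j=\max_{k\le K}\,(\lambda_k+x_{kj}),\qquad \lambda_1,\dots,\lambda_K\in\R.
\]
\end{definition}

The hull is bounded, since each of its points satisfies $v_i-v_j\le\max_k(x_{ki}-x_{kj})$.

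\subsection{Tropical Location Problems}

\begin{definition}[Min-Tropical Location Problem \citep{Com}]\label{def:location}
Given data $\vec x_1,\dots,\vec x_K\in\TPT{N}$, a \emph{min-tropical location problem} asks to minimize $f=g(h_1,\dots,h_K)$, where
\[
h_k(\vec t)=\gamma_k\Bigl(\vec t-\vec x_k-\min_{\ell}(t_\ell-x_{k\ell})\,\mathbf 1\Bigr)
\]
and the functions $g:\R^K\to\R$ and $\gamma_k:\R^N_{\ge0}\to\R$ are non-decreasing in each argument.
\end{definition}

From now on, $f$ denotes such an objective and $V=\tconv_{\max}(\vec x_1,\dots,\vec x_K)$.

\section{Steepest Descent with the Tropical Norm}\label{sec:descent}

We regard $f$ as a function on $\R^N$ which is invariant under adding multiples of $\mathbf 1$. Since $f$ need not be differentiable, $\nabla f$ stands for any map $\R^N\to\R^N$ with the following properties.

\begin{assumption}\label{ass:gradient}
For every $\vec t\in\R^N$:
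\begin{enumerate}
\item[(a)] if $\nabla f(\vec t)_i<0$, then $t_i-x_{ki}=\min_\ell(t_\ell-x_{k\ell})$ for some $k$;
\item[(b)] if $\nabla f(\vec t)\ne\vec 0$, then $\nabla f(\vec t)$ has a negative coordinate.
\end{enumerate}
\end{assumption}

This is the setting of \citet{TM}. Part (a) is their Assumption~23. Part (b) follows from their convention that the coordinates of a gradient on the torus sum to zero, and they use it in the proofs of their Lemma~27 and Claim~33.

They also observe that Clarke gradients are admissible. We include a proof for completeness. Recall that a \emph{Clarke gradient} at $\vec t$ is a convex combination of limits of ordinary gradients, taken along sequences of points of differentiability tending to $\vec t$.

\begin{lemma}\label{lem:clarke}
Any choice of Clarke gradients of $f$ satisfies Assumption~\ref{ass:gradient}.
\end{lemma}

\begin{proof}
Suppose $i$ attains none of the $K$ minima in (a) at $\vec t$. Near $\vec t$ these minima do not depend on the $i$th coordinate, so $f$ is non-decreasing in that coordinate, and ordinary gradients near $\vec t$ have non-negative $i$th entry. Ordinary gradients also have coordinate sum zero, by invariance along $\mathbf 1$. Both properties pass to limits and convex combinations.
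\end{proof}

\subsection{The Method}

\begin{definition}[Tropical Descent \citep{TM}]
Given $\vec t_0\in\R^N$ and step sizes $a_1,a_2,\ldots\ge0$, \emph{tropical descent} is the iteration
\[
t_{ni}=
\begin{cases}
t_{n-1,i}+a_n & \text{if }\nabla f(\vec t_{n-1})_i<0,\\
t_{n-1,i} & \text{otherwise.}
\end{cases}
\]
In the first case we say that step $n$ \emph{raises} coordinate $i$. We write $s_m=a_1+\dots+a_m$.
\end{definition}

We always use these representatives of the iterates, so that $\vec t_0\le\vec t_1\le\cdots$ in $\R^N$.

\subsection{Convergence Guarantees}

We state the theorem for a finite stretch of the trajectory, so no asymptotic condition on the step sizes is needed.

\begin{theorem}\label{thm:main}
Let $(\vec t_n)$ be generated by tropical descent for a min-tropical location problem, and put
\[
\Delta_j(\vec t)=\sum_{k\le K}\sum_{i\le N}[t_j-x_{kj}-t_i+x_{ki}]^+.
\]
Let $\epsilon>0$ and $0\le M\le m$. Suppose that $\nabla f(\vec t_{n-1})\ne\vec 0$ and $a_n\le\epsilon$ whenever $M<n\le m$, and that
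\begin{equation}\label{eq:travel}
s_m-s_M\ \ge\ \max_j\Delta_j(\vec t_M)-K\epsilon.
\end{equation}
Then $\dtr(\vec t_m,V)\le\epsilon$.
\end{theorem}

\begin{proof}
Adding a multiple of $\mathbf 1$ to a data point does not affect $V$, $\Delta_j$ or Assumption~\ref{ass:gradient}. We may therefore suppose that every row of the $K\times N$ matrix
\[
y_{ki}=t_{mi}-x_{ki}
\]
has minimum $0$. Call an entry \emph{small} if it is at most $\epsilon$. The point $\vec v\in V$ given by $v_j=\max_k x_{kj}$ satisfies $t_{mj}-v_j=\min_k y_{kj}\ge0$, so it suffices to find a small entry in every column.

Let $\vec u=\vec t_m-\vec t_M\ge\vec 0$. By Assumption~\ref{ass:gradient}(b), each step $n\in(M,m]$ raises some coordinate, so $\sum_i u_i\ge s_m-s_M$. Moreover, \emph{if $u_i>0$ then column $i$ has a small entry}. Indeed, let $n\in(M,m]$ be the last step which raises $i$, and take $k$ from Assumption~\ref{ass:gradient}(a) at $\vec t_{n-1}$. Since $\vec t_{n-1}\le\vec t_m$,
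\[
y_{ki}=a_n+t_{n-1,i}-x_{ki}
=a_n+\min_\ell\,(t_{n-1,\ell}-x_{k\ell})
\le a_n+\min_\ell y_{k\ell}=a_n\le\epsilon.
\]

Now suppose that column $j$ has no small entry. Then $u_j=0$, so the $(k,i)$ term of $\Delta_j(\vec t_M)$ is $[y_{kj}-y_{ki}+u_i]^+$. Keeping only the set $S$ of pairs $(k,i)$ for which $y_{ki}$ is small, we get
\[
\Delta_j(\vec t_M)\ \ge\ \sum_{(k,i)\in S}(y_{kj}-y_{ki})+\sum_{(k,i)\in S}u_i
\ >\ K\epsilon+\sum_{i\le N}u_i.
\]
For the last inequality, note that all summands are non-negative, that a zero in row $k$ contributes $y_{kj}>\epsilon$ to the first sum, and that every positive $u_i$ occurs in the second. As $\sum_i u_i\ge s_m-s_M$, this contradicts \eqref{eq:travel}.
\end{proof}

\begin{remark}
The point $\vec v$ is the canonical projection of $\vec t_m$ onto $V$. The first paragraph of the proof is an approximate form of the criterion that $\vec t_m\in V$ exactly when every column contains a zero \citep[proof of Proposition~9]{DS}.
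\end{remark}

The original theorem is a special case.

\begin{corollary}[Theorem 29 of \citealp{TM}]\label{cor:TM}
Suppose that $\nabla f$ vanishes at no iterate, and let $\epsilon>0$. Choose $M_1\le M_2$ so that
\[
a_m<\epsilon/N\quad(m\ge M_1),
\qquad
s_m\ge\max_j\Delta_j(\vec t_{M_1})+s_{M_1}-K\epsilon\quad(m\ge M_2).
\]
Then $\dtr(\vec t_m,V)\le\epsilon$ for every $m\ge M_2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $M=M_1$.
\end{proof}

The ordering $M_1\le M_2$ is implicit in the original statement. It is used in Claim~33 of \citet{TM}, and Section~\ref{subsec:order} shows that the statement is false without it.

Suitable $M_1$ and $M_2$ exist for every $\epsilon$ when $a_n\to0$ and $\sum a_n=\infty$, and then $\dtr(\vec t_m,V)\to0$. If $K=1$, the hull is the single point $\vec x_1$, which minimizes $f$, so the iterates converge to a global minimum. Negating the data and the iterates gives the corresponding statements for max-tropical location problems.

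Applying Theorem~\ref{thm:main} to the second half of the trajectory gives a convergence rate.

\begin{proposition}\label{prop:rate}
Suppose that $\nabla f$ vanishes at no iterate, and that $c/\sqrt n\le a_n\le C/\sqrt n$ for all $n\ge1$, where $c>0$. Then $B=\sup_n\max_j\Delta_j(\vec t_n)$ is finite, and
\[
\dtr(\vec t_m,V)\le C\sqrt{2/m}\qquad\text{for all }m\ge\max\{1,(2B/c)^2\}.
\]
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} with $M=0$ shows that every iterate is within $\max\{C,\max_j\Delta_j(\vec t_0)/K\}$ of the bounded set $V$. Since $\Delta_j(\vec t)\le N\sum_k\dtr(\vec t,\vec x_k)$, it follows that $B<\infty$.

Now take $M=\lfloor m/2\rfloor$ and $\epsilon=C\sqrt{2/m}$. Every $n>M$ exceeds $m/2$, so $a_n\le\epsilon$. Also $s_m-s_M\ge(m/2)\,c/\sqrt m\ge B$, so Theorem~\ref{thm:main} applies again.
\end{proof}

The step sizes in Proposition~37 of \citet{TM} satisfy these bounds with $c=\alpha/L$ and $C=2\alpha$, where $\alpha$ is the learning rate and $1/L$ is a lower bound on the tropical norm of the gradients. The error bound proved there is asymptotic to $2\sqrt2\,\alpha N/\sqrt m$. For large $m$, Proposition~\ref{prop:rate} gives $2\sqrt2\,\alpha/\sqrt m$.

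\section{Numerical Examples}\label{sec:examples}

The following examples can be checked by hand. They show that the hypotheses on step size, travel and ordering cannot be relaxed. Every gradient used is a Clarke gradient, so Assumption~\ref{ass:gradient} holds by Lemma~\ref{lem:clarke}.

\subsection{The Step Size}

Let $N\ge2$, $K=1$, $\vec x_1=\vec 0$ and $f(\vec t)=\|\vec t\|_{\mathrm{tr}}$. Given any $a_1>\epsilon$, choose $0<\eta<a_1-\epsilon$ and start from $\vec t_0=(0,\eta,\dots,\eta)$, with $\nabla f(\vec t_0)=\vec e_2-\vec e_1$. Then $\max_j\Delta_j(\vec t_0)=\eta<s_1$, so \eqref{eq:travel} holds with $M=0$ and $m=1$. However, $\vec t_1=(a_1,\eta,\dots,\eta)$ is at distance $a_1-\eta>\epsilon$ from $V$. Thus the bound $\epsilon$ on the step sizes cannot be increased, in any dimension.

\subsection{The Distance Traveled}

Let $N=K+1$ and $\vec x_k=R\vec e_k$ for $k\le K$, where $R$ is a positive integer. Taking $g=\max$ and $\gamma_k(\vec y)=y_N$ in Definition~\ref{def:location} gives
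\[
f(\vec t)=\Bigl[R+t_N-\min_{i\le K}t_i\Bigr]^+.
\]
Where $f>0$, let $\nabla f=\vec e_N-\vec e_i$, with $i$ the first index attaining the minimum. Start from $\vec t_0=\vec 0$, so that $\max_j\Delta_j(\vec t_0)=KR$, and take $a_n=1$ for $n\le KR$. The first $K$ coordinates are raised in turn, so $\vec t_m=(q,\dots,q,0)$ when $m=qK$ for an integer $0\le q\le R$.

Every $\vec v\in V$ has $v_i-v_N=R$ for some $i\le K$, namely an index with the largest coefficient $\lambda_i$. Hence
\[
\dtr(\vec t_m,V)\ \ge\ R-q\ =\ \frac{\max_j\Delta_j(\vec t_0)-s_m}{K}.
\]
For these $m$, for $M=0$ and for any $\epsilon\ge1$, condition \eqref{eq:travel} is therefore necessary as well as sufficient.

\subsection{The Order of the Thresholds}\label{subsec:order}

Let $N=K=2$, $\vec x_1=(0,-1)$ and $\vec x_2=(0,1)$, and write $z=t_2-t_1$. Then $V=\{|z|\le1\}$. Take $f(\vec t)=\max_k\dtr(\vec t,\vec x_k)=|z|+1$, with $\nabla f=(-1,1)$ for $z\ge0$ and $\nabla f=(1,-1)$ otherwise. Start from $z_0=8$ with $a_1=1$, $a_2=5$ and $a_n=3/n$ for $n\ge3$, so that $z_1=7$, $z_2=2$ and $z_3=1$.

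For $\epsilon=4$ we may take $M_1=3$, and then
\[
\max_j\Delta_j(\vec t_3)+s_3-K\epsilon=2+7-8=s_1.
\]
So $M_2=1$ meets every requirement of Corollary~\ref{cor:TM} except $M_1\le M_2$, and yet $\dtr(\vec t_1,V)=6>\epsilon$.

\section{Conclusion and Discussion}\label{sec:conclusion}

We have derived the convergence theorem for tropical descent from three features of the iteration: no coordinate decreases, some coordinate is raised at each step, and a coordinate is raised only when it is minimal relative to some data point.

The proof never uses that successive gradients come from the same function. Theorem~\ref{thm:main} therefore also holds along every sample path of the stochastic method of \citet{TM}, in which each step uses the loss of one data point, provided that the sampled gradients are non-zero and satisfy Assumption~\ref{ass:gradient}.

The proof also never uses the values of $f$, and so it cannot distinguish between points of the hull. It leaves open the question, raised by \citet{TM}, of which location problems with $K\ge2$ are solved globally by tropical descent.

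\end{document}
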